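# Boosting Weak Transition Models in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many rounds of experiments are needed to turn a poor estimate of the transition probabilities of a Markov decision process into a near-optimal policy. The estimate need not be close to the truth. We assume only that, over any $L$ consecutive stages, an event that is negligible in the true system has estimated probability at most $1-p$, and an event that is negligible in the estimate has true probability at most $1-q$. For a $T$-stage problem and polynomially many episodes, we show that $\min\{T,\,T/(Lpq)\}$ rounds are necessary and sufficient, up to logarithmic factors. In particular, a model that predicts whole trajectories with total variation error $0.99$ reduces the number of rounds from linear in the horizon to polylogarithmic. The algorithm runs in polynomial time, is not told $L$, $p$ or $q$, and remains correct when the estimate is worthless.**

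## I. INTRODUCTION

A Markov decision process (MDP) is usually solved with transition probabilities that come from old data, an expert, or a simulator. When the resulting policy is inadequate, one runs trials on the real system, revises the model, and repeats. Many trials can run in parallel, but each cycle of revision and redeployment is slow. The practical worth of a poor model therefore depends on how many cycles it saves.

The worth of a model that is used without revision is well understood. Mastin and Jaillet [1] show that if each transition distribution has total variation error at most $k$ and rewards lie in $[0,\bar R]$, then dynamic programming on the estimate loses at most $2\bar R\sum_{t=1}^T[1-(1-k)^t]$. Related bounds are known as simulation lemmas [2], [3]. Here $(1-k)^t$ bounds from below the overlap between true and estimated trajectory distributions. Such results are informative only when this overlap is large.

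Learning in few rounds without a model has also been studied. About $T$ rounds suffice, one for each stage, and polynomially many episodes cannot reduce this by more than a logarithmic factor [4], [5], [6].

Other work combines a model with real data. Jiang [7] and Feng et al. [8] establish limits on the number of samples that an imperfect model can save. The closest work is by Wagenmaker et al. [9], who transfer exploration policies from a simulator to a low-rank MDP. They allow infinitely many states, which we do not. However, they need the error of every transition distribution to be below a reachability constant divided by a polynomial in the dimension, horizon and number of actions.

This paper treats models for which most simulated trajectories may be impossible and most real trajectories unforeseen. We describe such a model by a *precision* $p$ and a *recall* $q$ over windows of $L$ stages, borrowing these terms from the evaluation of generative models [10]. We prove that the number of rounds needed to reduce the loss to an $\varepsilon$ fraction of the maximum total reward is

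$$\min\Big\{T,\ \frac{T/L+\ln(1/\varepsilon)}{pq}\Big\},\tag{1}$$

up to logarithmic factors. If true and estimated trajectory distributions overlap by $\omega$, this gives about $\omega^{-2}\ln(1/\varepsilon)$ rounds. The result is thus a counterpart, for transition models, of the boosting theorems of Schapire [11] and Freund [12] for classifiers.

The difficulty is that the assumption constrains only events that are almost certain. A simulated route to a particular unexplored state may be entirely spurious. We therefore steer toward a *random* unexplored point of the simulated trajectory. We show that each round reduces either the entropy of this point or the logarithm of the number of such points. The division into known and unknown transitions comes from [2], entropy maximization for exploration from [13], and one step of the proof is a form of Csiszár's inequality for information projections [14].

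Section II defines the setting. Section III gives the algorithm and derives the upper bound, and Section IV gives a matching example.

## II. MARKOV DECISION PROCESSES AND WEAK MODELS

The process has stages $0,\dots,T$ and starts in a fixed state $S_0$. A *pair* $u=(t,S_t,x_t)$ consists of a stage $t=t(u)<T$, a state, and an admissible decision. The next state has true distribution $\mathbb P(\cdot|u)$ and estimated distribution $\hat{\mathbb P}(\cdot|u)$. Let $N$ bound both the number of pairs and the number of states, counted over all stages. Thus $N>T$.

Rewards, including the terminal reward, lie in $[0,\bar R]$, and we put $\bar V=(T+1)\bar R$. Everything except $\mathbb P$ is known.

A *policy* is a probability distribution over deterministic, history-dependent decision rules. Its *loss* is the optimal expected total reward minus its own, both under $\mathbb P$. We write $\mathbb P^\pi$ for the distribution of the trajectory from $S_0$ under policy $\pi$. We write $\mathbb P_u^\pi$ for the distribution of a trajectory that starts with the pair $u$ and then follows $\pi$. The same notation is used for other transition probabilities.

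In one *round*, the learner chooses a list of policies using the data from earlier rounds. It then observes one independent true trajectory from $S_0$, called an *episode*, for each entry of the list.

*Definition 1:* Let $1\le L\le T$ and $p,q,\theta\in(0,1)$. The estimate is *$(L,p,q,\theta)$-weak* if, for every pair $u$, policy $\pi$, and event $E$ determined by the trajectory up to stage $t(u)+L$,

$$\mathbb P_u^\pi(E)\le\theta\ \Longrightarrow\ \hat{\mathbb P}_u^\pi(E)\le 1-p,\tag{2}$$

$$\hat{\mathbb P}_u^\pi(E)\le\theta\ \Longrightarrow\ \mathbb P_u^\pi(E)\le 1-q.\tag{3}$$

Informally, (2) says that a fraction $p$ of simulated behavior is realistic, and (3) says that a fraction $q$ of real behavior is foreseen. The threshold $\theta$ specifies what is negligible and may be polynomially small.

If the two distributions on each window have total variation distance at most $1-\omega$, then the definition holds with

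$$p=q=\theta=\omega/2.\tag{4}$$

The notation $\tilde O$ hides factors polynomial in $\ln(N/(\varepsilon\theta))$.

## III. REPAIRING A WEAK MODEL

The algorithm maintains a shrinking set $U$ of *open* pairs, whose transition distributions have not yet been measured. The other pairs are *closed*. We first define the objective that guides exploration.

Fix $u\in U$ and an end stage $z$ with $t(u)\le z<T$. Draw a trajectory from $\hat{\mathbb P}_u^\pi$ up to stage $z$. Let $X\ge1$ be the number of its pairs that lie in $U$, and let $Y$ be one of these pairs, chosen uniformly. Put $g(0)=0$ and $g(x)=1+\ln x$ for $x\ge1$. With $H$ denoting entropy in nats, define

$$\Psi_U(u,\pi)=H(Y)+\beta\,\mathbb E\,g(X),\qquad \psi_U(u)=\max_\pi\Psi_U(u,\pi),\tag{5}$$

where $\beta=\ln(30N^2)$. The dependence on $z$ is left implicit. We have

$$\beta\le\psi_U(u)\le\bar\psi:=\beta(2+\ln T).\tag{6}$$

These quantities always refer to the original estimate $\hat{\mathbb P}$.

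Given $\varepsilon,\delta,\theta\in(0,1)$, set

$$\zeta=\frac{\varepsilon}{16NT},\quad \xi=\frac{\zeta}{2T},\quad m=\Big\lceil\frac{N+\ln(2N^2/\delta)}{\xi^2}\Big\rceil,\quad n_0=\Big\lceil\frac{4Nm}{\zeta\theta}\Big\rceil .$$

**Algorithm 1** Model Repair

1. Let $U_1$ be the set of all pairs, and let $\tilde{\mathbb P}=\hat{\mathbb P}$.
2. For $i=1,\dots,T$:
   - (a) If every policy meets $U_i$ with $\tilde{\mathbb P}$-probability at most $\varepsilon/4$, go to Step 3.
   - (b) For each $u\in U_i$, find a policy $\sigma_u$ maximizing the $\tilde{\mathbb P}$-probability that $u$ is the first pair of the trajectory in $U_i$. Let $F_i$ be the set of $u$ for which this maximum is at least $\zeta$.
   - (c) For each $u\in F_i$ and each end stage $z$, find a policy $\pi_{i,u,z}$ with $\Psi_{U_i}(u,\pi_{i,u,z})\ge\psi_{U_i}(u)-1/(100N)$.
   - (d) In a single round, run $n_0$ episodes for each such $(u,z)$. Follow $\sigma_u$ until the first open pair. If that pair is $u$, follow $\pi_{i,u,z}$ through stage $z$. All other decisions are arbitrary.
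   - (e) Close each open pair that has now been visited at least $m$ times, and set its distribution in $\tilde{\mathbb P}$ to the empirical distribution of its first $m$ successors. Let $U_{i+1}$ be the set of pairs still open.
3. Return $\tilde{\mathbb P}$.

Steps (a) and (b) are ordinary dynamic programs. Step (c) also takes polynomial time, as shown in the Appendix. The next lemma contains all that we need about sampling.

*Lemma 1:* With probability at least $1-\delta$, the following hold throughout the algorithm.

(i) At every closed pair, $\tilde{\mathbb P}$ and $\mathbb P$ are within total variation distance $\xi$. Consequently, for any policy, the two trajectories can be coupled to agree up to and including the first open pair (or throughout, if there is none), except with probability $\zeta/2$.

(ii) For every round $i$, pair $u\in F_i$ and end stage $z$, we have $u\notin U_{i+1}$ and

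$$\mathbb P_u^{\pi_{i,u,z}}(\text{the trajectory meets }U_{i+1}\text{ by stage }z)\le\theta.\tag{7}$$

The proof is deferred to the Appendix.

By (2), inequality (7) shows that the one policy we tried avoids the remaining open pairs with estimated probability at least $p$. The central step is to convert this into progress for *every* policy.

*Lemma 2:* Fix an end stage $z$, sets $U'\subset U$, a pair $u\in U\setminus U'$ with $t(u)\le z$, and $p\ge1/N$. Suppose that some policy $\pi^*$ satisfies $\Psi_U(u,\pi^*)\ge\psi_U(u)-1/(100N)$ and

$$\hat{\mathbb P}_u^{\pi^*}(\text{the trajectory meets }U'\text{ by stage }z)\le1-p.$$

Let $\pi$ be any policy. On a trajectory drawn from $\hat{\mathbb P}_u^\pi$ up to stage $z$, let $v$ be the first pair in $U'$, and put $\psi_{U'}(v)=0$ if there is none. Then

$$\mathbb E\,\psi_{U'}(v)\le\psi_U(u)-p/3.\tag{8}$$

*Proof:* Let $\pi'$ follow $\pi$ until $v$, and then follow a maximizer of $\Psi_{U'}(v,\cdot)$. Draw a trajectory from $\hat{\mathbb P}_u^{\pi'}$ up to stage $z$. Let $X$ and $X'$ count its pairs in $U$ and $U'$, and let $Y$ be a uniform choice among its pairs in $U$. Put

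$$\lambda=\Pr(Y\notin U')=\mathbb E[1-X'/X].$$

We first compare $\pi'$ with $\pi^*$. Let $\nu'$ be the distribution of $Y$, and let $\nu^*$ be the corresponding distribution under $\pi^*$. By hypothesis, $\nu^*(U\setminus U')\ge p$. The policy that uses $\pi^*$ with probability $0.9$ and $\pi'$ otherwise produces $\nu=0.9\nu^*+0.1\nu'$. Writing $D$ for relative entropy, we have

$$H(\nu)=0.9\,[H(\nu^*)+D(\nu^*\|\nu)]+0.1\,[H(\nu')+D(\nu'\|\nu)].$$

The second term of (5) is linear under mixing, and the mixed policy has objective at most $\psi_U(u)$. Since $1/(100N)\le p/100$, it follows that

$$\Psi_U(u,\pi')+D(\nu'\|\nu)\le\psi_U(u)+0.09p.$$

Apply the inequality $D(\nu'\|\nu)\ge\mathbb E_{\nu'}f-\ln\mathbb E_\nu e^f$ with $f=-\mathbf 1_{U\setminus U'}$. This gives

$$D(\nu'\|\nu)\ge-\lambda-\ln\big(1-0.9(1-e^{-1})p\big)\ge0.56p-\lambda .$$

Hence

$$\Psi_U(u,\pi')\le\psi_U(u)-0.47p+\lambda.\tag{9}$$

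We next pass from $U$ to $U'$. Let $Y'=Y$ if $Y\in U'$. Otherwise, let $Y'$ be a fresh uniform choice among the trajectory's pairs in $U'$, or a null symbol if there are none. Given a trajectory with $X'\ge1$, the pair $Y'$ is uniform among its pairs in $U'$. By the Markov property and the choice of $\pi'$,

$$\mathbb E\,\psi_{U'}(v)=H(Y'|v)+\beta\,\mathbb E\,g(X')\le H(Y')+\beta\,\mathbb E\,g(X').\tag{10}$$

The variable $Y'$ takes at most $N$ values and differs from $Y$ with probability $\lambda$. Fano's inequality gives

$$H(Y')\le H(Y)+\lambda\ln(e/\lambda)+\lambda\ln N.$$

For every $s>0$ we have $\lambda\ln(e/\lambda)\le\lambda\ln(1/s)+s$. Taking $s=1/(10N)\le0.1p$,

$$H(Y')\le H(Y)+\lambda\ln(10N^2)+0.1p.\tag{11}$$

Also, $g(X)-g(X')\ge1-X'/X$, including when $X'=0$. Therefore

$$\mathbb E\,g(X')\le\mathbb E\,g(X)-\lambda.\tag{12}$$

Combining (9)–(12),

$$\mathbb E\,\psi_{U'}(v)\le\psi_U(u)-0.37p+\lambda\,[1+\ln(10N^2)-\beta].$$

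The bracket is negative because $10e<30$. ∎

From now on, fix an execution of the algorithm that satisfies Lemma 1. The sets $U_i$ and $F_i$ are then fixed, and all probabilities refer to a new trajectory. Let $u_i$ be the first pair of this trajectory in $U_i$, if there is one. Since the sets $U_i$ decrease, $u_i$ moves forward along the trajectory as $i$ grows.

Suppose that the estimate is $(L,p,q,\theta)$-weak, and define

$$\ell=\Big\lceil\frac{3\bar\psi}{p}\ln\frac{2+\ln T}{\theta}\Big\rceil,\qquad J=\Big\lceil\frac2q\Big(\frac TL+\ln\frac8\varepsilon\Big)\Big\rceil.\tag{13}$$

We say that the trajectory *stalls at $i$* if all of the following hold:

- the pairs $u_i,\dots,u_{i+\ell}$ exist;
- $u_j\in F_j$ for $i\le j<i+\ell$;
- $t(u_{i+\ell})\le t(u_i)+L$.

*Lemma 3:* Suppose that $p\ge1/N$ and that rounds $i,\dots,i+\ell-1$ are carried out. Under the true transition probabilities and any policy, the probability of stalling at $i$, given the trajectory up to $u_i$, is at most $1-q$.

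*Proof:* Condition on a history ending in $u_i=u$, and let $\pi$ be the continuation policy. No earlier pair belongs to any $U_j$ with $j\ge i$. Stalling is therefore an event $E$ determined by the trajectory from $u$ to stage $z=\min\{t(u)+L,\,T-1\}$.

We first bound the probability of $E$ under $\hat{\mathbb P}_u^\pi$, using the end stage $z$ throughout. For $i\le j\le i+\ell$, let $Z_j=\psi_{U_j}(u_j)$ if $u_j$ exists by stage $z$ and $u_h\in F_h$ for all $i\le h<j$. Otherwise let $Z_j=0$.

If $Z_j=0$ or $u_j\notin F_j$, then $Z_{j+1}=0$. In the remaining case, condition on the trajectory up to $u_j$. Since $z\le t(u_j)+L$, Lemma 1(ii) and (2) show that Lemma 2 applies with $U=U_j$, $U'=U_{j+1}$ and $\pi^*=\pi_{j,u_j,z}$. The conditional expectation of $Z_{j+1}$ is thus at most

$$Z_j-p/3\le\big(1-p/(3\bar\psi)\big)Z_j .$$

On $E$ we have $Z_{i+\ell}\ge\beta$. By (6) and (13),

$$\hat{\mathbb P}_u^\pi(E)\le\frac{\bar\psi}{\beta}\exp\Big(-\frac{p\ell}{3\bar\psi}\Big)\le\theta.$$

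Condition (3) now gives $\mathbb P_u^\pi(E)\le1-q$. ∎

*Lemma 4:* Suppose that $r$ rounds are carried out, where either $r=T$, or the estimate is $(L,p,q,\theta)$-weak and $r=J\ell\le T$. Then every policy meets $U_{r+1}$ with $\tilde{\mathbb P}$-probability at most $\varepsilon/4$.

*Proof:* Draw a trajectory from $\mathbb P^\pi$. Call it *exceptional* if, for some $i\le r$, the pair $u_i$ exists and is not in $F_i$. By Lemma 1(i), each $u\in U_i\setminus F_i$ equals $u_i$ with probability at most $3\zeta/2$. The trajectory is therefore exceptional with probability at most $3\zeta NT/2=3\varepsilon/32$.

Let $G$ be the event that the trajectory meets $U_{r+1}$ and is not exceptional. On $G$, each $u_i$ with $i\le r$ is closed in round $i$, so the stages of $u_1,\dots,u_{r+1}$ strictly increase. This is impossible if $r=T$.

Suppose instead that $r=J\ell\le T$. Then $p\ge1/N$, since otherwise $\ell>N>T$. Let $W$ count the indices $i\in\{1,1+\ell,\dots,1+(J-1)\ell\}$ at which the trajectory does not stall. Stalling at $i$ is determined by the trajectory up to $u_{i+\ell}$, or by the whole trajectory if that pair does not exist. Successive conditioning and Lemma 3 give

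$$\mathbb E\,e^{-W}\le\big(1-(1-e^{-1})q\big)^J\le e^{-qJ/2}.$$

On $G$, each index counted by $W$ satisfies $t(u_{i+\ell})>t(u_i)+L$, so $W<T/L$. Hence

$$\mathbb P^\pi(G)\le e^{T/L-qJ/2}\le\varepsilon/8.$$

In both cases, the true probability of meeting $U_{r+1}$ is at most $7\varepsilon/32$. Passing to $\tilde{\mathbb P}$ adds at most $\zeta/2\le\varepsilon/32$. ∎

These lemmas yield the main result.

*Theorem 1:* The running time and number of episodes of Algorithm 1 are polynomial in $N$, $1/\varepsilon$, $1/\theta$ and $\ln(1/\delta)$. With probability at least $1-\delta$, both of the following hold.

(i) Whatever the estimate, $\tilde{\mathbb P}^\pi$ and $\mathbb P^\pi$ are within total variation distance $\varepsilon/2$ for every policy $\pi$. For every choice of rewards, dynamic programming on $\tilde{\mathbb P}$ gives a policy with loss at most $\varepsilon\bar V$.

(ii) The number of rounds is at most $T$. For every $(L,p,q)$ such that the estimate is $(L,p,q,\theta)$-weak, it is also at most

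$$J\ell=O\Big(\frac{T/L+\ln(1/\varepsilon)}{pq}\cdot\ln N\cdot\ln(2T)\cdot\ln\frac{2+\ln T}{\theta}\Big).\tag{14}$$

*Proof:* Each round uses at most $NTn_0$ episodes, and the running time is treated in the Appendix. Assume the conclusions of Lemma 1. Lemma 4 gives (ii), and it shows that the returned model satisfies the test in Step (a) even if all $T$ rounds are used.

The coupling in Lemma 1(i) then makes the two trajectories identical, except with probability $\varepsilon/4+\zeta/2\le\varepsilon/2$. The value of each policy therefore differs by at most $\varepsilon\bar V/2$ between the two models. Applying this to the optimal policy of each model proves (i). ∎

Since part (i) concerns entire trajectories, it also covers discounted rewards. We now specialize to three common measures of error. In the first two corollaries, the hypothesis is imposed on the whole remaining trajectory, for every $u$ and $\pi$.

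*Corollary 1:* If $\mathbb P_u^\pi$ and $\hat{\mathbb P}_u^\pi$ have total variation distance at most $1-\omega$, then $\tilde O(\omega^{-2})$ rounds suffice.

*Proof:* Use (4) with $L=T$. ∎

*Corollary 2:* Let $\theta=e^{-2\Lambda}/4$. If $D(\mathbb P_u^\pi\|\hat{\mathbb P}_u^\pi)\le\Lambda$, then $\tilde O(e^\Lambda)$ rounds suffice. If also $D(\hat{\mathbb P}_u^\pi\|\mathbb P_u^\pi)\le\Lambda$, then $(1+\Lambda)\,\mathrm{polylog}(N/\varepsilon)$ rounds suffice.

*Proof:* For any distributions $P,Q$ and any event $E$,

$$D(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2 .$$

The first hypothesis therefore gives (3) with $q=1/2$. Applying the same inequality to the complement of $E$ gives (2) with

$$p=\exp\Big(-\frac{\Lambda+\ln2}{1-\theta}\Big)\ge e^{-\Lambda}/3.$$

By symmetry, the second hypothesis gives (2) with $p=1/2$. ∎

*Corollary 3:* If $\sum_S\sqrt{\mathbb P(S|u)\hat{\mathbb P}(S|u)}\ge1-h$ for every pair $u$, where $0<h\le1/2$, then $\tilde O(1+hT)$ rounds suffice.

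*Proof:* Take $L=\min\{T,\lfloor1/(2h)\rfloor\}$. For a deterministic policy, backward induction shows that the two window distributions $P,Q$ satisfy $\sum\sqrt{PQ}\ge(1-h)^L\ge1/2$. The Cauchy–Schwarz inequality gives $\sum\min\{P,Q\}\ge1/8$, and this bound is preserved by mixing policies. Now use (4). ∎

For example, if every transition probability has relative error at most $k\le1$, we may take $h=k^2/2$. Relative errors of order $T^{-1/2}$ are thus repaired in polylogarithmically many rounds.

## IV. TIGHT EXAMPLE

We build on the combination lock used for lower bounds without a model [4], [5], [6]. The task is to supply a weak model that reveals nothing about the combination.

Let $T\ge16$, $1\le L\le T$, $p\le1/8$, $q\le1/16$, $\varepsilon\le1/8$ and $A\ge2$. Put

$$\Gamma=\max\Big\{\frac TL,\ \ln\frac1{4\varepsilon}\Big\},\qquad a=\min\Big\{\Big\lfloor\frac1{8p}\Big\rfloor,\Big\lfloor\frac T{16}\Big\rfloor\Big\},\qquad B=\min\Big\{\Big\lfloor\frac T{16a}\Big\rfloor,\Big\lfloor\frac\Gamma{16q}\Big\rfloor\Big\}.$$

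Both $a$ and $B$ are at least one.

The process passes through $B$ blocks, followed by an absorbing goal state. Each block consists of $a$ *locks* and then a *gate*. After each gate there is an optional *corridor* of $L$ states, which is traversed deterministically and leads to the next block or the goal. There is also an absorbing dead state. Each lock has $A$ decisions, and every other state has one. The reward is $\bar R$ per stage at the goal and zero elsewhere. We may take $N=AT^3$.

Each of the $K=aB$ locks has a secret correct decision, called its *key*. The transitions at locks and gates are as follows.

| | True system | Estimate |
|---|---|---|
| Lock | Advance if the key is played; otherwise die | Advance with probability $1-4p$; otherwise die |
| Gate | Enter the corridor with probability $2q$; otherwise skip it | Always enter the corridor |

The estimate does not depend on the keys.

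*Lemma 5:* For every choice of keys and every $\theta\le\min\{p,q\}$, the estimate is $(L,p,q,\theta)$-weak.

*Proof:* Fix a starting pair and a deterministic rule. Let $\tau$ be the true trajectory over the window in which the corridor is entered if a gate is reached. That corridor fills the rest of the window. Thus $\tau$ contains at most one gate transition and at most $a$ lock transitions, of which at most one is fatal. Its true probability is at least $2q$, and its estimated probability is at least $4p(1-4p)^a\ge2p$.

For a general policy and an event $E$, let $w$ be the probability of drawing a rule whose trajectory $\tau$ lies in $E$. If $\mathbb P_u^\pi(E)\le q$, then $w\le1/2$, so the complement of $E$ has estimated probability at least $p$. If $\hat{\mathbb P}_u^\pi(E)\le p$, then again $w\le1/2$, so the complement has true probability at least $q$. ∎

*Lemma 6:* The optimal value $V^*$ is the same for all keys and is at least $2\varepsilon\bar V$.

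*Proof:* Playing every key correctly is optimal. It reaches the goal at time $t^*=B(a+1)+LC$, where $C$ is binomial with parameters $B$ and $2q$. Hence

$$V^*=\bar R\,\mathbb E(T+1-t^*)^+\ge\tfrac12\bar V\,\Pr(t^*\le T/2).$$

We have $B(a+1)\le T/8$. If $\Gamma=T/L$, then $\mathbb E[LC]\le T/8$, and Markov's inequality gives $\Pr(t^*\le T/2)\ge2/3\ge4\varepsilon$. Otherwise,

$$\Pr(C=0)=(1-2q)^B\ge e^{-4qB}\ge e^{-\Gamma}=4\varepsilon.\qquad∎$$

*Theorem 2:* Suppose that a learner uses at most $r$ rounds and $n$ episodes in total. If, for every choice of keys, it returns a policy with loss at most $\varepsilon\bar V$ with probability at least $1/2$, then

$$(r+1)\big\lceil\log_A(8n+8)\big\rceil>K\ge2^{-11}\min\Big\{T,\ \frac{T/L+\ln(1/\varepsilon)}{pq}\Big\}.\tag{15}$$

*Proof:* Put $d=\lceil\log_A(8n+8)\rceil$, and suppose that $(r+1)d\le K$. Draw the keys independently and uniformly. Treat one evaluation episode of the returned policy as round $r+1$. Fix all the learner's randomness and the gate outcomes of all episodes in advance.

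Consider a modified experiment in which an episode of round $i$ is cut off as soon as it passes lock number $id$. In this experiment, the data before round $i$ depend only on the first $(i-1)d$ keys. Given those keys, the decisions that an episode of round $i$ makes for as long as it survives form a fixed sequence. To be cut off, this sequence must match $d$ further keys, which has probability at most $A^{-d}$.

The probability that any episode is cut off is therefore at most $(n+1)A^{-d}\le1/8$. If none is cut off, the two experiments coincide and the evaluation episode earns nothing. In any case it earns at most $\bar R(T+1-t^*)^+$, which depends only on its gate outcomes. Averaging over the fixed randomness shows that the returned policy has expected value at most $V^*/8$.

By Lemma 6 and the assumed guarantee, this expected value is at least $V^*/4$. The contradiction proves the first inequality in (15).

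For the second, if $a=\lfloor T/16\rfloor$ or $B=\lfloor T/(16a)\rfloor$, then $K\ge T/32$. Otherwise $K\ge\Gamma/(512pq)$, and $\Gamma\ge(T/L+\ln(1/\varepsilon))/4$. ∎

For polynomially many episodes, $\log_A(8n+8)$ is at most logarithmic. Theorems 1 and 2 therefore establish (1).

The example also shows that Corollary 1 is tight. For $\omega\le1/8$, take $L=T$ and $p=q=\omega/2$. The proof of Lemma 5 gives overlap at least $\omega$, while $K=\Omega(\min\{T,\omega^{-2}\})$.

The exponential dependence in Corollary 2 is necessary as well. For $\Lambda\ge\ln4$, take $p=e^{-\Lambda}/2$ and a single block whose gate leads directly to the goal in both models. Under a deterministic rule, the true trajectory is deterministic and has estimated probability at least $e^{-\Lambda}$. By convexity of relative entropy, $D(\mathbb P_u^\pi\|\hat{\mathbb P}_u^\pi)\le\Lambda$ for all policies. The proof of Theorem 2 applies with $K=a=\Omega(\min\{T,e^\Lambda\})$.

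Thus a relative entropy of $\ln T$ in the direction controlled by maximum likelihood may save essentially no rounds. The same bound in both directions reduces the number of rounds to polylogarithmic, with polynomially many episodes.

## V. CONCLUSIONS

A transition model can be far too inaccurate to plan with and still remove the linear dependence on the horizon from the number of rounds of experimentation. Up to logarithmic factors, the worst-case saving is the product of its precision, its recall, and the length of the window on which they hold.

We have not matched the logarithmic factors, and the polynomial bounding the number of episodes has high degree. It remains open whether the same number of rounds can be achieved with the optimal number of episodes, or with infinitely many states.

## APPENDIX

*Proof of Lemma 1:* Give each pair an infinite list of independent true successors, with its $j$th visit using the $j$th entry. By Hoeffding's inequality and a union bound over sets of states, the first $m$ entries have total variation error above $\xi$ with probability at most $2^Ne^{-2m\xi^2}$. Summed over the pairs, this is at most $\delta/2$. Coupling the transitions one stage at a time gives the rest of (i), since $T\xi=\zeta/2$.

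Put $\gamma=\zeta\theta/(2N)$ and condition on the data before a round. Suppose that one of the policies run in that round visits a given pair with true probability at least $\gamma$. The number of visits in its $n_0$ episodes is binomial with mean at least $2m$. By the Chernoff bound, it is below $m$ with probability at most $e^{-m/4}\le\delta/(2N^2)$. There are at most $NT\le N^2$ combinations of a pair and a round. Except with probability $\delta/2$, every such pair is therefore closed by the end of its round.

Assume both conclusions, and let $u\in F_i$. The policy run for $(u,z)$ has $u$ as its first open pair with true probability at least $\zeta/2\ge\gamma$, so $u$ is closed. Any $v\in U_{i+1}$ with $t(v)\le z$ must satisfy

$$\frac\zeta2\,\mathbb P_u^{\pi_{i,u,z}}(\text{the trajectory visits }v)<\gamma.$$

Summing over $v$ gives (7). ∎

*Computation of Step (c):* We follow the smoothing approach of [13]. As the policy varies, the points $(\nu,\mathbb E\,g(X))$, with $\nu$ the distribution of $Y$, form a convex set of diameter $O(\ln 2T)$. Replace $H(\nu)$ by

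$$-\sum_{v\in U}(\nu(v)+s)\ln(\nu(v)+s).$$

This changes the objective by $O(Ns\ln(1/s))$ and makes its gradient $(1/s)$-Lipschitz. An inverse polynomial $s$ makes the change smaller than $1/(400N)$.

For a concave objective with $M$-Lipschitz gradient on a compact convex set of diameter $\Delta$, the Frank–Wolfe method attains accuracy $\kappa$ in $O(M\Delta^2/\kappa)$ steps [15]. Each step is a linear maximization, accurate to within a constant multiple of $\kappa$. We take $\kappa=1/(200N)$. Each linear problem has the form

$$\max_\pi\ \mathbb E\Big[\frac1X\sum_{v\in U\text{ visited}}c(v)+\beta g(X)\Big],\qquad |c(v)|=O(\ln(1/s)).$$

After the coefficients are rounded to the required accuracy, their running sum takes polynomially many values. Dynamic programming on the state, the running count and the running sum solves this problem. A forward pass for each $v$ computes the resulting $\nu(v)$. The output is a mixture of polynomially many deterministic rules. ∎

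## REFERENCES

[1] A. Mastin and P. Jaillet, "Loss bounds for uncertain transition probabilities in Markov decision processes," in *IEEE Conference on Decision and Control*, 2012.

[2] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[3] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," in *Reinforcement Learning Conference*, 2024.

[4] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu, "Towards deployment-efficient reinforcement learning: Lower bound and optimality," in *ICLR*, 2022.

[5] Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, "Near-optimal regret bounds for multi-batch reinforcement learning," in *NeurIPS*, 2022.

[6] I. Barnea, O. Levy, and Y. Mansour, "The horizon threshold in cooperative multi-agent reward-free exploration," arXiv:2602.01453, 2026.

[7] N. Jiang, "PAC reinforcement learning with an imperfect model," in *AAAI*, 2018.

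[8] F. Feng, W. Yin, and L. F. Yang, "How does an approximate model help in reinforcement learning?" arXiv:1912.02986, 2019.

[9] A. Wagenmaker, K. Huang, L. Ke, B. Boots, K. Jamieson, and A. Gupta, "Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL," arXiv:2410.20254, 2024.

[10] M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, and S. Gelly, "Assessing generative models via precision and recall," in *NeurIPS*, 2018.

[11] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, pp. 197–227, 1990.

[12] Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, vol. 121, pp. 256–285, 1995.

[13] E. Hazan, S. Kakade, K. Singh, and A. Van Soest, "Provably efficient maximum entropy exploration," in *ICML*, 2019.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, pp. 146–158, 1975.

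[15] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.
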